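# Thompson Sampling on Own Sales Can Take a Tower of Exponentials to Reach Equilibrium in MNL Markets

Claude

*Autonomous unpublished manuscript*

We study retailers with exclusive products that compete under multinomial logit (MNL) demand, each running Thompson sampling with one clock per product. The outcome depends on how a clock treats a sale lost to a rival. A retailer that applies the monopoly policy to its own sales *pools* such losses with no-purchases. For every $F\ge2$ we construct a market with $F$ retailers, four products each, and a unique pure Nash equilibrium in which pooling is extremely slow. If a large outside competitor leaves after $t_0$ periods, with $t_0$ large, then with high probability the equilibrium is played only logarithmically often until a time that is a tower of $F$ exponentials in $t_0$. With no such exit, regret against best responses is at least $T/(\log^{(F-1)}T)^C$ for large $T$, where $\log^{(k)}$ is the $k$-fold logarithm. In symmetric pricing games whose common prices yield distinct revenues, pooling also holds the firms at their jointly best common price through period $T$ with probability $T^{-o(1)}$. A retailer that can tell rival sales from no-purchases can instead *filter* them out of its product clocks. If all retailers do so and no product is more attractive than the outside option, play leaves the range spanned by the equilibria in only $O(\log T)$ periods in expectation, and regret is $O(\log T)$ when the equilibrium is unique. All constants depend on the market and the prior.

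*Key words:* assortment competition, multinomial logit, Thompson sampling, learning in games, algorithmic collusion

## 1. Introduction

**Motivation.** Learning policies for assortment planning are usually analyzed for a monopolist, although their users have competitors. The MNL model seems to excuse this. Rivals enter a retailer's demand through one number, their total attraction, which can be absorbed into the outside option. If rivals stand still, the monopoly model is exactly right. One may therefore hope that retailers who each learn efficiently will soon reach an equilibrium, at least when there is only one.

**Objectives.** Vidal-Romero and Sauré (2026) analyze a Thompson-sampling policy built on *asynchronous clocks*. The clock of a product records its sales and the no-purchases observed while it is displayed, and ignores periods won by another product. They view the ignored periods as information given up for tractability. They also point out that the clocks suit a competitive market, and leave that extension open. Under competition there are two ways to run such a clock, since a sale by a rival can be counted as a no-purchase or ignored. We ask how much this choice matters, and find that it can separate linear recovery time from a tower of exponentials.

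**Methodological approach.** A pooled clock measures a product against the competition present while that product was displayed. If the market later becomes less crowded, a withdrawn product keeps a record that is too pessimistic. A record built from $n$ observations can then keep it off the shelf for about $e^{\kappa n}$ periods, with $\kappa>0$ a constant. We show that competitors can produce this effect in one another repeatedly. Under a display capacity, a product can leave the optimal assortment as competition weakens and return as it weakens further. A firm withdraws that product on time and restores it exponentially late. Its late correction weakens the competition faced by the next firm, whose records are by then exponentially longer.

**Contributions.**

1. *A tower of delays* (Theorem 1). For every $F\ge2$ there is a market with $F$ firms, capacity three, and a unique pure equilibrium in which, with high probability, each firm adds one exponential to the recovery time after a long-standing competitor exits. In the same market without an exit, regret is at least $T$ divided by a power of $\log^{(F-1)}T$. The core argument is deterministic and also covers an optimistic policy built on the same clocks.

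2. *Persistent supra-competitive prices* (Theorem 2). Slow convergence is not confined to a constructed market. Take any symmetric logit pricing game on a finite grid whose common prices give distinct revenues. With probability at least $\exp(-C(\log\log T)^2)$, standard Beta–Bernoulli Thompson samplers all charge the jointly best common price from period $O(\log^2T)$ through period $T$, whether or not it is an equilibrium.

3. *Filtering removes both effects* (Theorem 3). Suppose each firm learns whether a lost customer bought from a rival. It drops those periods from its product clocks and gives the rivals one aggregate clock. In every market of our model, the expected number of periods outside the range of the equilibria is then $O(t_0+\log T)$, where $t_0$ is the exit time, if any. Firms need not see rival assortments, take turns, or know the horizon.

The lower bounds concern pooled clocks, not every conceivable use of own-sales data. When several equilibria exist, Theorem 3 confines play to their range and does not select one.

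**Organization.** Section 2 discusses related work and Section 3 states the model. Sections 4, 5, and 6 present the three theorems in order, and Section 7 concludes. The e-companion proves the lemmas.

**Notation.** We write $[m]:=\{1,\dots,m\}$, $x(S):=\sum_{i\in S}x_i$, and $y^+:=\max\{y,0\}$. A superscript $(k)$ denotes $k$-fold composition, and $\phi_\kappa(y):=e^{\kappa y}$. A $\mathrm{BetaPrime}(\alpha,\beta)$ variable $x$ is a ratio of independent unit-rate Gamma variables with shapes $\alpha$ and $\beta$, so that $x/(1+x)\sim\mathrm{Beta}(\alpha,\beta)$. The prior parameters $\alpha_0,\beta_0>0$ are arbitrary and fixed.

## 2. Literature Review

**Assortment Learning.** Rusmevichientong et al. (2010) solve the capacitated MNL problem through an arrangement of lines, a geometry that our construction exploits. Agrawal et al. (2019, 2026) develop optimistic and Thompson-sampling policies from comparisons with the outside option, and Saha and Gaillard (2025) update such comparisons after every customer. Vidal-Romero and Sauré (2026) introduce the policy studied here and analyze it by one-coordinate repair. We use their repair argument and their bound on posterior odds. These papers all treat one retailer.

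**Competition and Misspecified Learning.** Besbes and Sauré (2016) study the assortment game with known demand and show that, with exclusive products, a Pareto-dominant equilibrium exists. Milgrom and Roberts (1990) show that adaptive play in games with strategic complementarities is eventually bounded by the extreme equilibria. The proof of Theorem 3 is a quantitative form of their argument. Cooper et al. (2015) study sellers who fit monopoly models in a competitive market.

**Algorithmic Collusion.** Calvano et al. (2020) observe supra-competitive prices in simulations of Q-learning. Hansen et al. (2021) trace such prices to correlated experiments, in which each price is evaluated while the rival charges a similar one. Theorem 2 uses their mechanism and bounds the probability that independent randomization produces it. Xiong et al. (2024) prove convergence of Thompson sampling to equilibrium in two-player games under conditions on the payoffs. Abe et al. (2026) and Cohen et al. (2026) analyze posterior sampling in zero-sum and stochastic games.

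**Slow Learning.** Exponential lower bounds are known for fictitious play (Brandt et al. 2013, Panageas et al. 2023) and for iterated dominance elimination by a broad class of no-regret rules (Wu et al. 2022). For one learner, Jun et al. (2018) show that logarithmically many corrupted observations can suppress an arm. Fan and Glynn (2021) use changes of measure to obtain heavy regret tails.

**Positioning.** A single exponential delay caused by a misleading record is thus familiar. What is new here is that ordinary MNL competition composes such delays, with no adversary. We know of no earlier tower-type lower bound for Thompson sampling in games.

## 3. Problem Formulation

Firms $f\in[F]$ own disjoint nonempty catalogs $\mathcal N_f$, with $N$ products in total. Product $i$ has an unknown attraction $v_i\in(0,1]$ and a revenue $r_i\in(0,1]$ known to its owner. In period $t$ the firms simultaneously display assortments $S_{f,t}\subseteq\mathcal N_f$ with $|S_{f,t}|\le K_f$, where $K_f\ge1$.

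An *incumbent* with fixed attraction $A\ge0$ is present in periods $1,\dots,t_0$ and then exits. The case $t_0=0$ is the *stationary* market. Set

$$\omega_t:=\Big(1+A\mathbb 1\{t\le t_0\}+\sum_f v(S_{f,t})\Big)^{-1},\qquad M:=1+A+N,$$

so that $\omega_t\in[1/M,1]$. Given the past and the current displays, customer $t$ buys displayed product $i$ with probability $v_i\omega_t$, buys nothing with probability $\omega_t$, and otherwise buys from the incumbent. We call $\omega_t$ the *weight* of period $t$ and put $s(t):=\sum_{u<t}\omega_u$. The *running average* of a sequence $(y_u)$ at time $t$ is $s(t)^{-1}\sum_{u<t}\omega_uy_u$.

Firm $f$ faces the rival attraction $W_{f,t}:=A\mathbb 1\{t\le t_0\}+\sum_{g\ne f}v(S_{g,t})$. Its expected revenue is $R(S_{f,t},v,W_{f,t})$, where

$$R(S,x,W):=\frac{\sum_{i\in S}r_ix_i}{1+W+x(S)}.$$

A feasible $S$ is a *best response* to $W$ if it maximizes $R(\cdot,v,W)$, and a *$\xi$-best response* if it comes within $\xi$ of the maximum. An *equilibrium* is a pure Nash equilibrium of the game without the incumbent. Regret is

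$$\mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T\sum_{f=1}^F\Big[\max_SR(S,v,W_{f,t})-R(S_{f,t},v,W_{f,t})\Big].$$

After $t_0$, an equilibrium period contributes zero, and any other period contributes at least a positive constant of the market.

The first lemma restates the linear reformulation and the repair property of Vidal-Romero and Sauré (2026) in the form we need.

**LEMMA 1 (Indices and Repair).** *Fix a firm, a positive vector $x$, and $W\ge0$. Let $1/\mu$ be the optimal value of $R(\cdot,x,W)$, and call $J_i:=(r_i\mu-1)x_i$ the index of $i$.*

*(i) The number $\mu$ is the only one for which $\max_SJ(S)=1+W$. A feasible $S$ is optimal exactly when its indices are nonnegative, every omitted index is at most every displayed index, and, if a slot is free, every omitted index is nonpositive.*

*(ii) Raising attractions does not lower the revenue of an assortment that was optimal.*

*(iii) Given floors $\ell_i>0$, call $i$ repairable if every optimal assortment contains $i$ after $x_i$ is replaced by $\ell_i$. This property does not depend on $x_i$. A repairable product with $x_i\ge\ell_i$ belongs to every optimal assortment. If an optimal $S$ omits no repairable product, it remains optimal when all omitted coordinates are raised to $\max\{x_i,\ell_i\}$.*

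The second lemma is the standard consequence of monotone best responses (Milgrom and Roberts 1990, Besbes and Sauré 2016). Start from $\underline w^0_f:=0$ and $\overline w^0_f:=v(\mathcal N_f)$. Write $\underline W^k_f:=\sum_{g\ne f}\underline w^k_g$ and $\overline W^k_f:=\sum_{g\ne f}\overline w^k_g$. Let $\underline w^{k+1}_f$ be the least attraction $v(S)$ of a best response to $\underline W^k_f$, and let $\overline w^{k+1}_f$ be the greatest attraction of a best response to $\overline W^k_f$.

**LEMMA 2 (Equilibrium Range).** *If $S$ and $S'$ are best responses to $W$ and $W'>W$, then $v(S)\le v(S')$. The two sequences above stop after finitely many steps, at vectors $\underline w$ and $\overline w$. Each is the attraction profile of an equilibrium, and every equilibrium lies between them. The equilibrium at $\underline w$ gives every firm its highest equilibrium revenue.*

We also use the following inequality (Vidal-Romero and Sauré 2026, equation (EC.13)). For $Y\sim\mathrm{Beta}(\alpha,\beta)$ and $u>0$,

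$$\mathbb P(|Y-\mathbb EY|>u)\le2e^{-2(\alpha+\beta)u^2}.\tag{1}$$

## 4. Pooled Clocks and the Tower Bound

Section 4.1 defines the policy and states the bound. Section 4.2 builds the market and reduces the bound to a deterministic proposition, and Section 4.3 proves both.

### 4.1. The Pooled-Clock Policy

A firm that applies the asynchronous-clock policy to its own sales runs Algorithm 1. Firms randomize independently and break ties by any fixed rule.

> **Algorithm 1: Pooled-Clock Thompson Sampling (firm $f$)**
>
> Start with $V_i=N_i=0$ for $i\in\mathcal N_f$. In each period:
> 1. Draw $\tilde v_i\sim\mathrm{BetaPrime}(\alpha_0+V_i,\beta_0+N_i)$ independently, and display a maximizer of $R(\cdot,\tilde v,0)$.
> 2. If the firm sells product $i$, increase $V_i$ by one.
> 3. If the firm sells nothing, increase $N_i$ by one for every product it displayed.

**THEOREM 1 (Tower of Delays).** *For every $F\ge2$ there is a market with $F$ firms, four products per firm, capacity three, and a unique equilibrium, in which the following holds when all firms run Algorithm 1.*

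*(i) Let $A=2F$. For every $\delta\in(0,1)$ there are $\kappa,C,\bar t>0$ such that, for each $t_0\ge\bar t$, with probability at least $1-\delta$ the equilibrium is played in at most $C\log(eT)$ of the first $T$ periods, simultaneously for all $T<\phi_\kappa^{(F)}(t_0)$.*

*(ii) Let $t_0=0$. There is $C$ such that, for all large $T$, with probability at least $(\log^{(F-1)}T)^{-C}$ the equilibrium is played in at most $C\log(eT)$ of the first $T$ periods. Consequently, for all large $T$,*

$$\mathrm{Reg}(T)\ge\frac{T}{(\log^{(F-1)}T)^{C+1}}.$$

The market depends only on $F$. Two firms already incur regret at least $T/\mathrm{poly}(\log T)$, and three incur at least $T/\mathrm{poly}(\log\log T)$.

### 4.2. Stale Records and the Delay Recursion

**The Market.** Fix $A=2F$, so that $M=6F+1$, and take $\epsilon>0$ sufficiently small in terms of $F$. Put $\gamma_f:=\epsilon^{6(F+1-f)}$ for $0\le f\le F$. Thus $\gamma_{f-1}=\epsilon^6\gamma_f$ and $\gamma_f\le\epsilon^6$. For $f\in[F]$ define $O^\circ_f$, $\mu_f$, and $\rho_f$ by

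$$O_f^\circ:=F+\sum_{g>f}(1+\gamma_g),\qquad(\mu_f-1)(1+\epsilon\gamma_f)+\epsilon^2\gamma_f=O_f^\circ,\qquad\rho_f:=(1-\epsilon^3)\epsilon^2\gamma_f.$$

Then $2\le O_f^\circ\le2F$ and $\mu_f>2$. Firm $f$ has capacity three and the following products.

| Product | Attraction | Revenue |
|---|---|---|
| $a_f$ | $1$ | $1$ |
| $b_f$ | $1$ | $(1+\rho_f)/\mu_f$ |
| $c_f$ | $\gamma_f$ | $(1+\epsilon^2)/\mu_f$ |
| $d_f$ | $\epsilon\gamma_f$ | $1$ |

We drop the subscript $f$ from product names when the firm is clear. A firm is *full* when it displays $\{a,b,c\}$. This assortment has attraction $2+\gamma_f$, and every other one falls short of it by at least $\gamma_f/2$. At $\mu=(1+y)\mu_f$, the margins of $b$ and $c$ are

$$m_b:=r_b\mu-1=\rho_f+(1+\rho_f)y,\qquad m_c:=r_c\mu-1=\epsilon^2+(1+\epsilon^2)y.\tag{2}$$

Write $O_{f,t}:=1+W_{f,t}\in[1,M]$ for the firm's *outside level*. After the exit, it equals $O^\circ_f$ when each firm $g<f$ displays only $a_g$ and each firm $g>f$ is full.

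**LEMMA 3 (Equilibrium of the Market).** *At outside level $O_f^\circ$, the optimal revenue of firm $f$ is $1/\mu_f$. The market has a unique equilibrium, and in it no firm displays $b_f$.*

**Outline of the Argument.** As the outside level falls to $O_f^\circ$, the best response of firm $f$ moves through

$$\{a,b,c\}\ \longrightarrow\ \{a,b,d\}\ \longrightarrow\ \{a,c,d\}.$$

The fall begins when firm $f-1$ withdraws $b_{f-1}$. Firm $f$ makes the first move while its clocks still partly reflect the crowded past. This freezes the estimate of $c$ with a relative downward bias of order at least $\epsilon^2$. The true relative advantage of $c$ over $b$ is only about $\epsilon^3$, so the second move must wait until exploration dilutes the old record. Only that second move releases firm $f+1$.

**Regular Periods.** The *record* $\bar O_i(t)$ of product $i\in\mathcal N_f$ is the weighted average of $O_{f,u}$ over the periods $u<t$ in which $i$ was displayed. The pooled clock estimates $v_i/\bar O_i(t)$. Put $\zeta:=\gamma_0/2$. We call period $t$ *regular* if each firm's display maximizes $R(\cdot,x,0)$ for some vector $x$ with these properties:

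- $x_i\ge v_i/(2M)$ for every product $i$ of the firm.
- If $i$ is displayed in period $t$, or was displayed in at least half of the earlier periods, then its record is defined and $|x_i\bar O_i(t)/v_i-1|\le\zeta$.

**LEMMA 4 (Few Irregular Periods).** *For every $\delta\in(0,1)$ there is $C$, independent of $t_0$, such that under Algorithm 1, with probability at least $1-\delta$, at most $C\log(et)$ of the first $t$ periods are irregular, simultaneously for all $t$.*

Nothing else about the draws is used. Fix a nondecreasing function $X\ge1$ with $X(t)=o(t)$, and consider any trajectory with at most $X(t)$ irregular periods among the first $t$, for every $t$. Let $z_f(t)$ be the running average of $O_{f,u}-O_f^\circ$.

**LEMMA 5 (Response Rules).** *There is $t_*\ge2$, depending only on $X$ and the market, such that in every regular period $t\ge t_*$ each firm $f$ displays $a_f$ and obeys these rules.*

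*(R1) If $z_f(t)\ge1/2$, it is full.*

*(R2) If $z_f(t)\le\epsilon^2$, it is not full.*

*(R3) If $z_f(t)\le-\gamma_f$, it omits $b_f$.*

*(R4) If $z_f(t)\ge\gamma_f/40$, it displays $b_f$.*

Call a period *good* if it is regular and at least $t_*$. Set $\tau_0:=t_0+1$. For $f\ge1$, let $\tau_f$ be the first good period in which firm $f$ omits $b_f$, with $\tau_f=\infty$ if there is none.

**PROPOSITION 1 (Delay Recursion).** *There are $\kappa,\bar t>0$, depending only on $X$ and the market, such that if $t_0\ge\bar t$, $f\in[F]$, and $\tau_f<\infty$, then $\tau_{f-1}<\tau_f$ and*

$$X(\tau_f)\ge\kappa\,\tau_{f-1}.$$

### 4.3. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** At most $(1+t_*)X(t)$ of the first $t$ periods are not good. We write $o(1)$ for terms of order $X(t)/t$ at times $t\ge t_0/(2M)$. Taking $\bar t$ large makes them smaller than any required constant of the market.

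Define the *pressure* on firm $f$ from earlier firms, and the *shortfall* of firms $f,\dots,F$, by

$$p_{f,t}:=A\mathbb 1\{t\le t_0\}+\big|\{g<f:b_g\in S_{g,t}\}\big|,\qquad h_{f,t}:=\sum_{g\ge f}\big(2+\gamma_g-v(S_{g,t})\big),$$

with $h_{F+1,t}:=0$. Both are nonnegative. Let $P_f(t)$ and $H_f(t)$ be their running averages. In a good period every $a_g$ is displayed, and the products $c_g,d_g$ with $g<f$ have total attraction at most $2\gamma_{f-1}$. Hence, in a good period,

$$0\le O_{f,t}-O_f^\circ-(p_{f,t}-h_{f+1,t})\le2\gamma_{f-1}.\tag{3}$$

Averaging gives, for $t\ge t_0/(2M)$,

$$|z_f(t)-P_f(t)+H_{f+1}(t)|\le3\gamma_{f-1}.\tag{4}$$

*Step 1 (Later Firms Wait).* We claim that all firms $g\ge f$ are full in every good period $t\le\tau_{f-1}$.

For $t\le t_0+1$, the incumbent gives $z_g(t)\ge1+2F-O_g^\circ\ge1$, and (R1) applies. This settles $f=1$. For $f\ge2$ and $t_0+1<t\le\tau_{f-1}$, use induction on $t$. In every earlier good period, $b_{f-1}$ was displayed and firms $g\ge f$ were full. Thus $P_g(t)\ge1-o(1)$ and $H_{g+1}(t)=o(1)$, and (4) with (R1) proves the claim.

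Now suppose $\tau_f<\infty$. The claim gives $\tau_{f-1}<\tau_f$. Applied to $f+1$ and combined with (3), it also gives

$$h_{f+1,t}=0\quad\text{and}\quad O_{f,t}-O_f^\circ\ge p_{f,t}\ge0\qquad\text{for all good }t\le\tau_f.\tag{5}$$

*Step 2 (Earlier Firms Do Not Return).* Suppose $t>t_0$ and $P_f(t)\le\gamma_f/10$. Let $\mathcal L(t)$ be the set of good periods $u<t$ with $s(u)\ge s(t)/2$. These periods satisfy $u\ge t_0/(2M)$, and their total weight is at least $(1/2-o(1))s(t)\ge0.4\,s(t)$.

For $u\in\mathcal L(t)$ we have $P_f(u)\le2P_f(t)\le\gamma_f/5$, so $z_f(u)\le\epsilon^2$ by (4). By (R2), firm $f$ is not full in any period of $\mathcal L(t)$. Therefore $H_f(t)\ge\gamma_f/5$. For every $g<f$, (4) now yields

$$z_g(t)\le P_f(t)-H_f(t)+3\gamma_{g-1}\le-\gamma_f/10+3\gamma_{g-1}\le-\gamma_g.$$

If $t$ is good, (R3) gives $p_{f,t}=0$.

At time $\tau_f$, (R4) forces $z_f(\tau_f)<\gamma_f/40$. By (4) and (5), $P_f(\tau_f)\le\gamma_f/20$. As long as $P_f\le\gamma_f/10$, only periods that are not good add pressure, and together they add $o(1)$ to its average. Induction on $t$ gives

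$$P_f(t)\le\gamma_f/10\ \text{ for all }t\ge\tau_f,\qquad p_{f,t}=0\ \text{ for all good }t\ge\tau_f.\tag{6}$$

*Step 3 (The Record of $c_f$ Is Stale).* In a good period before $\tau_f$, firm $f$ displays $a$ and $b$, so it displays $c$ exactly when it is full. Let $u$ be the last good period before $\tau_f$ in which it is full. Step 1 gives $u\ge\tau_{f-1}/2$, hence $s(u)\ge\tau_{f-1}/(3M)$. By (R2) and (4),

$$P_f(u)\ge\epsilon^2-\epsilon^6.$$

We show that nearly all of this pressure arrived while $c$ was displayed. Let $\mathcal U$ be the set of good periods $t<u$ in which firm $f$ is not full and $p_{f,t}>0$. By Step 1, these periods come after $\tau_{f-1}$. If $f=1$, then $\mathcal U$ is empty. If $f\ge2$, then (6) for firm $f-1$ shows that each $t\in\mathcal U$ has $p_{f,t}=1$, with $b_{f-1}$ displayed.

Suppose $\mathcal U$ is nonempty, and let $u'$ be its last element. Rule (R3) gives $z_{f-1}(u')>-\gamma_{f-1}$. Then (4) and (6) give

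$$H_f(u')\le\gamma_{f-1}/10+\gamma_{f-1}+3\gamma_{f-2}\le2\gamma_{f-1}.$$

Each period of $\mathcal U$ has shortfall at least $\gamma_f/2$. So $\mathcal U$ has total weight at most $1+4\epsilon^6s(u)$.

Remove $\mathcal U$ and the periods that are not good from the total pressure $P_f(u)s(u)$, and apply (5). For a constant $C$ independent of $t_0$,

$$\sum_{t<\tau_f:\,c\in S_{f,t}}\omega_t(O_{f,t}-O_f^\circ)\ge(\epsilon^2-5\epsilon^6)s(u)-CX(\tau_f),\qquad\sum_{t<\tau_f:\,c\in S_{f,t}}\omega_t\le s(u)+CX(\tau_f).$$

Suppose, for a contradiction, that $X(\tau_f)<\kappa\tau_{f-1}$. If $\kappa$ is small enough, dividing the two bounds gives

$$\bar O_c(\tau_f)\ge O_f^\circ+\epsilon^2/2.\tag{7}$$

*Step 4 (A Stale Record Keeps $b_f$ on Display).* Let $S$ be the firm's display at $\tau_f$, so $b\notin S$. Let $x$ be a vector that witnesses regularity, and let $1/\mu$ be its optimal value, with $\mu=(1+y)\mu_f$.

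Products $a$ and $b$ were displayed in all earlier good periods. Product $d$ always has a positive index, and the firm was not full during $\mathcal L(\tau_f)$, so $d$ was displayed throughout $\mathcal L(\tau_f)$. By (5), the records of $a$ and $d$ are at least $O_f^\circ-o(1)$. Together with (7), this gives $x_i\le(1+\gamma_0)v_i/O_f^\circ$ for every $i\in S$. Lemmas 1(ii) and 3 imply $1/\mu\le(1+\gamma_0)/\mu_f$. Hence $y\ge-\gamma_0\ge-\epsilon^6\gamma_f$.

By (2), $m_c>0$, and for some $\lambda\in(0,2)$,

$$m_b-(1-2\epsilon^3)\gamma_fm_c=\epsilon^5\gamma_f+\lambda y>0.$$

Thus $b$ has a positive index. Since it is omitted, Lemma 1(i) gives $S=\{a,c,d\}$ and $J_b\le J_c$.

The record of $b$ is $O_f^\circ+z_f(\tau_f)+o(1)\le O_f^\circ+\gamma_f/20$, so $x_b\ge(1-\gamma_f)/O_f^\circ$. With (7), we obtain

$$J_b\ge(1-2\epsilon^3)(1-\gamma_f)\frac{\gamma_fm_c}{O_f^\circ},\qquad J_c\le(1+\zeta)\frac{\gamma_fm_c}{O_f^\circ+\epsilon^2/2}.$$

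Since $\gamma_f,\zeta\le\epsilon^6$ and $O_f^\circ\le2F$, these bounds give $J_b>J_c$ for small $\epsilon$. This is a contradiction. ∎

**Proof of Theorem 1.** For (i), Lemma 4 lets us take $X(t)=C\log(et)$ with probability at least $1-\delta$. After decreasing $\kappa$ and increasing $\bar t$, Proposition 1 gives $\tau_f\ge\phi_\kappa(\tau_{f-1})$ for each $f$. Hence $\tau_F\ge\phi_\kappa^{(F)}(t_0)$. In every good period before $\tau_F$, product $b_F$ is displayed, so by Lemma 3 the profile is not the equilibrium. At most $C\log(eT)+t_*$ of the first $T$ periods are not good.

For (ii), record the displays in each period together with the product sold by the $F$ firms, or "none" if they sell nothing. Algorithm 1 depends only on this history. Let $\mathbb P$ be its law in the stationary market and $\mathbb Q$ its law when the incumbent exits at $t_0$. In a period $t\le t_0$, each product sale is more likely under $\mathbb P$, and "none" has $\mathbb P$-probability at least $1/M$. Afterward the transition laws agree. Thus $\mathbb P\ge M^{-t_0}\mathbb Q$.

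Apply (i) with $\delta=1/2$ and $\kappa\le1$, and take $t_0=\lceil(2/\kappa)\log^{(F)}T\rceil$. For large $y$ we have $\phi_\kappa(2y/\kappa)=e^{2y}\ge(2/\kappa)e^y$. Iterating gives $\phi_\kappa^{(F)}(t_0)>T$ for large $T$. The event in (i) therefore has $\mathbb P$-probability at least $M^{-t_0}/2\ge(\log^{(F-1)}T)^{-C}$. On that event, at least $T/2$ periods each add a positive constant to regret. ∎

**REMARK 1 (Optimistic Policies).** Let $n_{i,t}$ count the displays of $i$ before $t$. Theorem 1 also holds if the draw is replaced by the index $(1+V_i)/(1+N_i)+\sqrt{\log(et)/(1+n_{i,t})}$. Only Lemma 4 needs to be checked, and we do so at the end of its proof.

## 5. Supra-Competitive Prices under Pooled Clocks

### 5.1. The Symmetric Pricing Game and the Bound

Suppose every firm has capacity one and its own copy of the same $n$ pairs $(r_j,v_j)$. These can be read as the price points of a single product. Algorithm 1 then displays the option that maximizes $r_j\tilde\theta_j$, where $\tilde\theta_j$ is drawn from the Beta posterior of its purchase probability. This is standard Beta–Bernoulli Thompson sampling.

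When all firms choose $j$, each sells with probability $\theta_j:=v_j/(1+Fv_j)$ and earns $\pi_j:=r_j\theta_j$.

**THEOREM 2 (Persistence of the Best Common Price).** *Let $t_0=0$, and suppose the options can be labeled so that $\pi_1<\dots<\pi_n$. If all firms run Algorithm 1, there is $C$ such that, for all large $T$, with probability at least $\exp(-C(\log\log T)^2)$ every firm chooses $n$ in every period from $C\log^2T$ through $T$.*

For example, take $F=2$ and the options $(r,v)=(0.7,1)$ and $(1,1/2)$. The lower price is strictly dominant and earns $7/30$ in equilibrium, while the higher common price earns $1/4$. Regret is then $T^{1-o(1)}$.

### 5.2. Proof of Theorem 2

Set $\pi_0:=0$ and $\delta:=\min_j(\pi_j-\pi_{j-1})/8$. Put

$$m:=\lceil\log^2T\rceil,\qquad\ell:=\lceil\delta^{-2}\log m\rceil,\qquad\ell':=\lceil(\ell+\alpha_0+\beta_0)/\delta\rceil.$$

For large $T$ we have $\ell\le\ell'\le m$.

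*Step 1 (A Script).* In an opening stage, all firms choose each option together for $\ell$ periods, and nothing is sold. Then, for $j=1,\dots,n$ in order, they all choose $j$ for a block of $m$ periods. After the last block they keep $n$ through period $T$.

Let $\mathbb Q$ be the law under which the script is imposed and customer choices after the opening follow the MNL model. Let $\mathcal G$ be the following event: for every firm, every $j$, and every count $k\ge\ell'$ that is reached, the sales frequency in the first $k$ post-opening displays of $j$ is within $\delta$ of $\theta_j$. Hoeffding's inequality gives $\mathbb Q(\mathcal G)\ge1/2$ for large $T$.

On a scripted history, the ratio of the true law to $\mathbb Q$ is the product of the opening no-purchase probabilities and the conditional probabilities of the scripted displays. We bound this product on $\mathcal G$.

*Step 2 (Likely Displays).* Once option $j$ has $k\ge\ell'$ post-opening displays, its Beta mean is within $2\delta$ of $\theta_j$. By (1), its sampled revenue is within $3\delta$ of $\pi_j$, except with probability $2e^{-2\delta^2k}\le2m^{-2}$. An option whose block has not begun has $\ell$ failures and no sales. Its sampled revenue is at most $3\delta$, except with probability $2m^{-2}$.

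During block $j$, all other sampled revenues are therefore at most $\pi_j-5\delta$ with probability at least $1-2nm^{-2}$. After the first $\ell'$ periods of the block, each firm follows the script with probability at least $1-2(n+1)m^{-2}$. After the last block, every option has $k\ge m$, and each firm follows the script with probability at least $1-2ne^{-2\delta^2m}$. The product of all these factors through period $T$ tends to one.

*Step 3 (Unlikely Displays).* There remain $n(\ell+\ell')=O(\ell)$ periods. A Beta posterior based on $O(\ell)$ observations has density at least $e^{-O(\ell)}$ on any fixed compact subinterval of $(0,1)$. Hence each opening display has probability at least $e^{-O(\ell)}$.

The same holds early in block $j$. There it suffices that $\tilde\theta_j\ge\theta_j$ and that, independently, the other sampled revenues are at most $\pi_j-5\delta$. Each opening no-purchase has probability at least $1/M$. The script therefore has probability at least $e^{-O(\ell^2)}$, and $\ell=O(\log\log T)$. ∎

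## 6. Filtered Clocks

### 6.1. The Filtered-Clock Policy and the Regret Bound

Suppose now that a firm that makes no sale is told whether the customer bought elsewhere, with the incumbent counted as a rival. Given that the customer chooses a displayed product $i$ or buys nothing, the probability of choosing $i$ is $v_i/(1+v_i)$, whatever the rivals display. A product clock that ignores rival sales thus cannot go stale. One more clock, which is never switched off, tracks the rivals.

> **Algorithm 2: Filtered-Clock Thompson Sampling (firm $f$)**
>
> Start with $V_i=N_i=0$ for $i\in\mathcal N_f$, and $L=N_0=0$. In each period:
> 1. Draw $\tilde v_i\sim\mathrm{BetaPrime}(\alpha_0+V_i,\beta_0+N_i)$ and $\tilde W_f\sim\mathrm{BetaPrime}(\alpha_0+L,\beta_0+N_0)$, all independently. Display a maximizer of $R(\cdot,\tilde v,\tilde W_f)$.
> 2. If the firm sells product $i$, increase $V_i$ by one. If a rival sells, increase $L$ by one.
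> 3. If the customer buys nothing, increase $N_0$ by one, and increase $N_i$ by one for every product the firm displayed.

**THEOREM 3 (Filtered Clocks Track the Equilibria).** *Consider any market of Section 3, and let all firms run Algorithm 2. There is $C$, depending only on the market, $A$, and the prior, such that for all $t_0\ge0$ and $T\ge1$ each of the following is at most $C(t_0+\log(eT))$.*

*(i) The expected number of periods $t\le T$ in which $v(S_{f,t})\notin[\underline w_f,\overline w_f]$ for some $f$.*

*(ii) The expected number of periods $t\le T$ in which $R(S_{f,t},v,W_{f,t})$ exceeds the highest equilibrium revenue of firm $f$, for some $f$.*

*(iii) If the equilibrium is unique, the expected number of periods $t\le T$ in which it is not played, and $\mathrm{Reg}(T)$.*

Part (iii) covers the market of Theorem 1 and the example after Theorem 2. The proof rests on the fact that a firm learns to respond to its own draw of the competition, however the rivals behave.

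**LEMMA 6 (Learning among Rivals).** *For $\xi>0$, let $Y$ count the periods $t\le T$ in which, for some $f$, either $S_{f,t}$ is not a $\xi$-best response to $\tilde W_{f,t}$, or $t\ge2$ and $\tilde W_{f,t}$ differs from the running average of $W_{f,u}$ by more than $\xi/2$. Then $\mathbb EY\le C\log(eT)$, with $C$ independent of $t_0$ and $T$.*

### 6.2. Proof of Theorem 3

*Step 1 (A Common Tolerance).* There is $\xi\in(0,1)$ with the following property for every $f$ and $k$. If $W\in[0,M]$ lies in $[\underline W^k_f-\xi,\overline W^k_f+\xi]$, then every $\xi$-best response to $W$ has attraction in $[\underline w^{k+1}_f,\overline w^{k+1}_f]$.

Suppose not. There are finitely many assortments and distinct intervals, so letting $\xi\downarrow0$ would give an exact best response to some $W\in[\underline W^k_f,\overline W^k_f]$ with attraction outside that range. This contradicts the monotonicity in Lemma 2.

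*Step 2 (Pathwise Elimination).* Call period $t$ *$k$-exceptional* if $t\le t_0$ or $v(S_{f,t})\notin[\underline w^k_f,\overline w^k_f]$ for some $f$. Let $B_k$ count these periods through $T$, so that $B_0\le t_0$.

If $t\le T$ and $t-1>2M^2B_k/\xi$, the $k$-exceptional periods carry less than a fraction $\xi/(2M)$ of the weight $s(t)$. Each running average of $W_{f,u}$ is then within $\xi/2$ of $[\underline W^k_f,\overline W^k_f]$. By Step 1, such a period is $(k+1)$-exceptional only if $t\le t_0$ or it is counted by $Y$. Hence

$$B_{k+1}\le t_0+1+2M^2B_k/\xi+Y.\tag{8}$$

*Step 3 (Assembly).* Iterate (8) until the intervals stop changing, and apply Lemma 6. This proves (i).

When all displayed attractions are at least $\underline w$, every firm faces at least the rival attraction of the equilibrium at $\underline w$. It therefore earns no more than it does there, which proves (ii).

If the equilibrium is unique, then $\underline w=\overline w$. Every best response to the equilibrium rival attraction then has the equilibrium attraction. Substituting it gives an equilibrium, so that best response is unique. By the compactness argument of Step 1, for smaller $\xi$ it is also the only $\xi$-best response to any $W$ within $\xi$ of that rival attraction. Repeating Step 2 once more bounds the number of non-equilibrium periods. Each of these, and each period up to $t_0$, adds at most $F$ to regret. ∎

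## 7. Concluding Remarks

For a monopolist, filtering the likelihood gives up evidence in exchange for simple updates. Under competition it also keeps the estimate of a withdrawn product valid when rivals change their displays. Without that protection, a market with a unique equilibrium can stay away from it for a tower of exponentials. With it, and one extra bit of feedback per lost customer, the same market spends only $O(t_0+\log T)$ periods out of equilibrium in expectation.

The results have limits. The market of Theorem 1 is engineered, with attractions exponentially small in $F$, and its high-probability statement requires a long initial phase. The stationary lower bounds come from events whose probabilities tend to zero, though very slowly. The constant in Theorem 3 grows geometrically with the number of elimination rounds.

Three questions remain open. The first is whether pooled clocks always converge to an equilibrium eventually. The second is whether two firms with large catalogs can produce towers of arbitrary height. The third is whether filtered clocks settle on a single equilibrium when there are several.

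# E-Companion: Supporting Proofs

## EC.1. Static Structure

**Proof of Lemma 1.** For any $\mu>0$, the inequality $R(S,x,W)\le1/\mu$ is equivalent to $\sum_{i\in S}(r_i\mu-1)x_i\le1+W$, and the two hold with equality together. This characterizes $\mu$ and shows that the optimal assortments are the maximizers of $J(S)$. The conditions in (i) describe the maximizers of a linear function under a cardinality constraint.

For (ii), the margins $r_i\mu-1$ are nonnegative on an optimal $S$. Raising attractions therefore preserves $J(S)\ge1+W$ at the old value of $\mu$.

For (iii), let $\lambda$ be the best revenue without $i$, which does not depend on $x_i$. If $i$ is repairable, some $S\ni i$ satisfies $\sum_{j\in S}(r_j-\lambda)x_j>\lambda(1+W)$ at $x_i=\ell_i$. The set $S\setminus\{i\}$ fails this inequality, so $r_i>\lambda$. The inequality then persists for all $x_i\ge\ell_i$, which forces the display of $i$.

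Finally, suppose an optimal $S$ omits $i$ and $i$ is not repairable. At $x_i=\ell_i$ some optimal assortment omits $i$, so $S$ is still optimal, with the same $\mu$. The conditions in (i) constrain each omitted index separately, so they survive raising all omitted coordinates at once. ∎

**Proof of Lemma 2.** Best responses have positive revenue. Multiply the two optimality inequalities for $S$ and $S'$ and cancel the numerators. The result is $(W'-W)(v(S')-v(S))\ge0$.

The least and greatest best-response attractions are therefore nondecreasing in $W$. It follows that $\underline w^k$ is nondecreasing and $\overline w^k$ is nonincreasing. Both take values in a finite set, so they stop. Their limits are fixed points, and hence attraction profiles of equilibria. By induction, every equilibrium lies between $\underline w^k$ and $\overline w^k$. The last claim holds because optimal revenue decreases in $W$. ∎

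## EC.2. The Market of Theorem 1

In the proofs of Lemmas 3 and 5, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $F$.

**Proof of Lemma 3.** Use the true attractions. At $\mu=\mu_f$, the indices of $a,d,c,b$ are, in decreasing order,

$$\mu_f-1,\qquad(\mu_f-1)\epsilon\gamma_f,\qquad\epsilon^2\gamma_f,\qquad\rho_f.$$

The first three sum to $O_f^\circ$, so Lemma 1(i) gives the first claim.

For $\mu\ge1$, product $a$ has the largest index. Thus $\max_SJ(S)$ is at least $\mu-1$ and has slope at least one. If the outside level is at most $O_f^\circ+2\gamma_{f-1}$, it follows that $y\le\gamma_{f-1}=\epsilon^6\gamma_f$. By (2), for some $\lambda\in(0,2)$,

$$J_c-J_b=\epsilon^5\gamma_f-\lambda y>0.$$

If $J_b\ge0$, then $\mu\ge3/2$ and $J_a>J_d\ge\epsilon\gamma_f/2>J_b$. So either $J_b$ is negative or three indices exceed it. In both cases $b_f$ belongs to no best response.

If all firms $g<f$ omit $b_g$, the outside level of firm $f$ is at most $O_f^\circ+2\gamma_{f-1}$. By induction, no equilibrium contains any $b_f$.

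When no rival displays its product $b$, a firm $f<F$ has outside level at most $O_f^\circ-1/2$. Then $\mu\le\mu_f-1/4$, so $J_b,J_c<0$, and its unique best response is $\{a,d\}$. Against these displays, firm $F$ has outside level in $[O_F^\circ,O_F^\circ+2\gamma_{F-1}]$. Then $y\ge0$, and its unique best response is $\{a,c,d\}$. This profile is an equilibrium, and it is the only one. ∎

**Proof of Lemma 4.** Let $n_{i,t}$ and $s_i(t)$ be the number and the total weight of the displays of $i$ before $t$. In a period $u$ that displays $i\in\mathcal N_f$, the increments of $V_i$ and $N_i$ have conditional means $v_i\omega_u$ and $O_{f,u}\omega_u$. Call the clock *typical* at time $t$ if $n_{i,t}<n_0$, or if

$$|V_i-v_is_i(t)|\le n_{i,t}^{2/3}\qquad\text{and}\qquad|N_i-\bar O_i(t)s_i(t)|\le n_{i,t}^{2/3}.$$

Apply Azuma's inequality along the successive displays of each product. For large $n_0$, all clocks are always typical with probability at least $1-\delta/3$.

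Call a draw *accurate* if $|\tilde v_i\bar O_i(t)/v_i-1|\le\zeta$. An accurate draw is at least $v_i/(2M)$. We have $s_i(t)\ge n_{i,t}/M$. So for large $n_0$, a typical clock with $n_{i,t}\ge n_0$ has both Gamma shapes of order $n_{i,t}$, and their ratio is within relative error $\zeta/2$ of $v_i/\bar O_i(t)$. Chernoff's bound for Gamma variables shows that its draw is inaccurate with probability at most $4e^{-\kappa n_{i,t}}\le1/2$, for a constant $\kappa>0$.

Call a clock *long* if $n_{i,t}\ge\Lambda\log(et)$, and *short* otherwise. Choose $\Lambda\ge n_0$ with $\sum_t4N(et)^{-\kappa\Lambda}\le\delta/3$. Except with probability $\delta/3$, all draws from long typical clocks are accurate. Each product is displayed with a short clock at most $\Lambda\log(et)+1$ times through period $t$.

Use the floors $\ell_i:=v_i/(2M)$. Only finitely many sampling laws have $n_{i,t}<n_0$. Hence there is $q>0$ such that every typical clock draws at least $\ell_i$ with probability at least $q$.

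Call a period a *trial* for $i$ if its clock is short and typical and $i$ is repairable at the firm's draw. This event does not involve $\tilde v_i$. By Lemma 1(iii), each trial displays $i$ with conditional probability at least $q$. Azuma's inequality gives $k_0$ such that, except with probability $\delta/3$, for all $i$ and $k\ge k_0$ the first $k$ trials, if they occur, contain at least $qk/2$ displays. These displays have short clocks, so there are $O(\log(et))$ trials through period $t$.

Work on the intersection of the three events. Consider a period $t$ with $(t-1)/2\ge\Lambda\log(et)$ that is not a trial for any product and displays no product with a short clock. All draws that must be accurate are accurate. No omitted product is repairable: for a short clock the period would be a trial, and a long clock draws above its floor. Raising the omitted coordinates to their floors, as in Lemma 1(iii), shows that the period is regular. The remaining periods number $O(\log(et))$, and no constant depends on $t_0$.

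For the index in Remark 1, only the event of typical clocks is needed. Its first term exceeds the floor when $n_{i,t}\ge n_0$, and its second term exceeds the floor when $n_{i,t}<n_0$ and $t$ is large. The index is accurate for long clocks if $\Lambda$ is large. So every sufficiently late period that displays no product with a short clock is regular. ∎

**Proof of Lemma 5.** Fix a firm and a regular period, with display $S$ and witness $x$. Write $\gamma:=\gamma_f$ and $z:=z_f(t)$. All coordinates satisfy $x_i\ge v_i/(2M)$, and displayed ones satisfy $x_i\le2v_i$. Since $\mu>1$, the indices of $a$ and $d$ are positive.

If $a$ were omitted, Lemma 1(i) would give $S=\{b,c,d\}$ and $x_a\le x_d\le2\epsilon\gamma$, which is false for small $\epsilon$. Thus $a$ is displayed in every regular period. Its record therefore differs from $O_f^\circ+z$ by $O(X(t)/t)$, which is at most $\gamma_0$ for $t\ge t_*$. Hence $1/x_a=O_f^\circ+z+O(\gamma_0)$.

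The equation $J(S)=1$ reads

$$\mu-1=\frac{1-J(S\setminus\{a\})}{x_a}.$$

In particular $\mu\le1+2M$, so a displayed $d$ has $J_d=O(\epsilon\gamma)$. By (2), $0\le J(S\setminus\{a\})\le O(y^++\epsilon\gamma)$. Since $\mu_f-1=O_f^\circ+O(\epsilon\gamma)$, we obtain

$$\mu_fy-O(\epsilon\gamma)\le z\le O(y^++\epsilon\gamma).\tag{EC.1}$$

*(R1).* If $z\ge1/2$, then (EC.1) gives $y=\Omega(1)$, so $J_b$ and $J_c$ are $\Omega(\gamma)$. If either product were omitted, all three slots would be filled and $d$ would be displayed. Its index $O(\epsilon\gamma)$ would be smaller than an omitted index, a contradiction.

*(R2).* If $z\le\epsilon^2$, then $y\le O(\epsilon^2)$. Suppose the firm is full. Then $0\le J_c=O(\epsilon^2\gamma)$ and $\mu\ge1/r_c\ge3/2$. The omitted product $d$ has $J_d\ge\epsilon\gamma/(4M)>J_c$, a contradiction.

*(R3).* If $z\le-\gamma$, then $y\le-\gamma/(2\mu_f)$. Since $\rho_f\le\epsilon^2\gamma$, (2) gives $m_b<0$, so $b$ is omitted.

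*(R4).* If $z\ge\gamma/40$, then $y=\Omega(\gamma)$ and $J_b\ge y/(2M)>0$. If $b$ were omitted, then $S=\{a,c,d\}$. But $J_c\le2\gamma(\epsilon^2+2y)=O(\epsilon^2y)<J_b$, a contradiction. ∎

## EC.3. Filtered Clocks

A *tick* of product $i$ is a period in which it is displayed and the customer chooses $i$ or buys nothing. We use two results of Vidal-Romero and Sauré (2026).

(a) *Proposition EC.1.* Under any adaptive rule for the displays, the ticks of $i$ form an initial segment of an i.i.d. Bernoulli sequence with mean $\theta_i:=v_i/(1+v_i)$. We apply this to the whole market, viewed as one display.

(b) *Lemma EC.2.* Let $0<\theta'<\theta\le1/2$. Put $q_n(k):=\mathbb P(\mathrm{Beta}(\alpha_0+k,\beta_0+n-k)\ge\theta')$, and let $Z_n\sim\mathrm{Binomial}(n,\theta)$. For a constant $C$ depending only on the prior,

$$\sum_{n=0}^{T-1}\mathbb E\Big[\frac{1-q_n(Z_n)}{q_n(Z_n)}\Big]\le\frac{C\log(eT)}{(\theta-\theta')^2}.$$

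**Proof of Lemma 6.** Assume $\xi<1$, put $\eta:=\xi/3$, and use the floors $\ell_i:=(1-\eta)v_i$.

*Step 1 (Coverage).* Suppose that all displayed draws of firm $f$ are within relative error $\eta$ of $v$, and that no omitted product is repairable at $(\tilde v,\tilde W_f)$. By Lemma 1(iii), the display $S$ is optimal for a vector $x\ge(1-\eta)v$ with $x\le(1+\eta)v$ on $S$. Using Lemma 1(ii),

$$R(S,v,\tilde W_f)\ge\frac{1-\eta}{1+\eta}\max_{S'}R(S',x,\tilde W_f)\ge\frac{(1-\eta)^2}{1+\eta}\max_{S'}R(S',v,\tilde W_f).$$

The last factor is at least $1-\xi$, so $S$ is a $\xi$-best response. It remains to count failures of the two conditions, and errors of the rival clock.

*Step 2 (Inaccurate Displayed Draws).* A displayed product ticks with probability at least $1/M$. Its expected number of displays with fewer than $\Lambda\log(eT)$ ticks is therefore at most $M(\Lambda\log(eT)+1)$.

For larger counts, use (a), Hoeffding's inequality with a union bound over the counts up to $T$, and (1). If $\Lambda$ is large, the probability that a given period has such a count and an inaccurate draw is $O(1/T)$. These failures contribute $O(\log(eT))$ in total.

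*Step 3 (Omitted Repairable Products).* Let $q_{i,t}$ be the probability that $\tilde v_i\ge\ell_i$, given the past. Repairability depends only on $\tilde W_f$ and the other coordinates, which are conditionally independent of $\tilde v_i$. By Lemma 1(iii), conditionally on the past,

$$\mathbb P(i\text{ is repairable and omitted})\le\frac{1-q_{i,t}}{q_{i,t}}\,\mathbb P(i\text{ is displayed})\le M\,\frac{1-q_{i,t}}{q_{i,t}}\,\mathbb P(i\text{ ticks}).$$

Sum over $t\le T$ and take expectations. Each tick occurs at a different clock length $n<T$. By (a), the sum is at most $M$ times the sum in (b), with $\theta=\theta_i$ and $\theta'=\ell_i/(1+\ell_i)$. These failures also contribute $O(\log(eT))$.

*Step 4 (The Rival Clock).* The increments of $L$ and $N_0$ in period $u$ have conditional means $\omega_uW_{f,u}$ and $\omega_u$. The ratio of the sums of these means is the running average of $W_{f,u}$, and the second sum is at least $(t-1)/M$.

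By Azuma's inequality and Chernoff's bound, each of the two Gamma variables defining $\tilde W_{f,t}$ is within any fixed multiple of $t$ of the corresponding sum, except with probability $Ce^{-\kappa t}$. These probabilities are summable, and no constant depends on $t_0$. ∎
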